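# Structural controllability with variable coefficients: differential right inverses of sparse linear PDE systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper decides when a structured system of linear partial differential equations with generic smooth coefficients is *algebraically controllable*, i.e. has a right inverse that is again a differential operator. Such an inverse allows solutions to be patched in the behavioral sense. The system is the sum of a known constant coefficient operator and a sparse matrix of independent generic operators, whose positions and orders are given by a weighted bipartite graph. We obtain a necessary and sufficient condition in any number of independent variables: only 'tight' sets of equations can obstruct, and on these the coefficients may be frozen. The inverse exists on a dense open set, and everywhere if all generic entries have positive order. When there is no known part, the condition is the one found by Belur and Sivasubramanian for ordinary differential equations with constant coefficients. The complete bipartite graph gives Gromov's theorem on generic underdetermined operators. A second criterion covers evolution systems with lower order, time-independent couplings in which parameters may be repeated. It implies that a network of heat equations with generic space-dependent couplings and internal controls is null controllable if and only if every state is reachable from an input.

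## 1 Introduction and related work

In a large model one usually knows which variables enter which equations, but not the values of the coefficients. Structural controllability asks what this information implies; see Lin [20], Murota [21] and the survey [9]. Belur and Sivasubramanian [3] answered the question for ordinary differential equations of any order. They join each equation to its variables by edges weighted with the orders of differentiation, and delete the edges that lie in no row-saturating matching. A system of full row rank is generically controllable exactly when every square component of the remaining graph has weight zero throughout.

This theory assumes constant coefficients, and it rests on rank tests for polynomial matrices. In a heterogeneous medium the unknown coefficients are functions, and rank tests give wrong answers. For example, $[\,\partial_1\ \ \partial_2+a\,]$ has no differential right inverse when $a$ is constant. It has one wherever $\partial_1a\neq0$, since $\partial_1 a$ is the commutator of its entries.

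The closest earlier result for variable coefficients is Gromov's theorem [15, §2.3.8]: a generic operator of positive order with more variables than equations has a differential right inverse. There every entry is generic. De Leo [8] adapted the proof to operators with certain symmetries. Integral right inverses are constructed in [17] under a rank condition on the complex symbol, and unstructured generic systems with constant coefficients are studied in [25].

Since the work of Coron and Lissy [5], differential right inverses have been a standard way to reduce the number of controls in a PDE. For coupled parabolic systems they have been found for two equations or one missing control [11, 12], and under a rank condition when more than half of the equations are controlled [26]. Other methods cover constant couplings [1], cascades [14], and stars and trees under hypotheses on the coefficients [18]. We know of no earlier characterization of the structures that admit such an inverse generically.

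We prove three main results.

- Theorem 8 gives this characterization for a known constant coefficient operator plus independent generic entries of prescribed orders. The inverse exists on a dense open set, and on the whole domain when these orders are positive.
- Theorem 11 shows that, without a known part, the criterion is the graph condition of [3], whatever the number of independent variables.
- Theorem 12 allows repeated and time-independent coefficients, provided they occur below a fixed nondegenerate principal part. For networks of heat equations, Lin's accessibility condition alone then decides generic null controllability (Corollary 13). His second condition, the absence of dilations, disappears.

We follow Gromov's plan of first inverting off a hypersurface in jet space and then removing the exceptional set by showing that it is not characteristic. In the first step we replace his count of jets by differentiating a relation among the columns with respect to one coefficient. The same device recovers a common root from the derivatives of a resultant; see [19] for differential resultants. The second step uses the filtration from the proof of Kashiwara's theorem [6]. Tight sets are defined by the surplus function of Murota's theory of mixed matrices [21].

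Section 2 fixes the notation, and Section 3 proves three lemmas on operator matrices. Section 4 contains the main theorem and Section 5 its graph form. Section 6 treats state space systems. Section 7 applies the results to heat equations and to signal flow graphs, and Section 8 lists what remains open.

## 2 Preliminaries

The first two subsections define controllability and the structures we study. The last two translate genericity into algebra.

### 2.1 Behaviors and right inverses

Let $X\subseteq\mathbb R^n$ be open and nonempty, with $n\ge1$. Let $L$ be a $p\times v$ matrix of differential operators with smooth real coefficients on $X$. Its behavior is the set of smooth solutions of $Lw=0$.

**Definition 1.** $L$ is *algebraically controllable* on an open set $U\subseteq X$ if $LM=I$ for some matrix $M$ of differential operators of finite order with smooth coefficients on $U$.

In that case, let $w_1,w_2$ be solutions on $U$ and let $\chi$ be smooth. Then
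$$(I-ML)\bigl(\chi w_1+(1-\chi)w_2\bigr)$$
is a solution. It equals $w_1$ in the interior of $\{\chi=1\}$ and $w_2$ in the interior of $\{\chi=0\}$. This is the patching property that defines controllability of behaviors [22, 23].

A polynomial matrix is *zero-free* if it has full row rank at every complex point. By the Nullstellensatz, this is equivalent to having a polynomial right inverse. For minimal representations with $n=1$ and constant coefficients, Definition 1 is therefore the usual controllability. For $n\ge2$ it can be stronger than patching, as the divergence operator on $\mathbb R^n$ shows.

### 2.2 Structures and their bipartite graphs

A *structure* consists of a matrix $L_0\in\mathbb R[\xi_1,\dots,\xi_n]^{p\times v}$ and a bipartite graph $G=(R,C;E)$ on its rows and columns, with integer weights $d_{ij}\ge0$ on the edges. It describes the operators
$$L(a)=L_0(\partial)+T,\qquad T_{ij}=\sum_{|\alpha|\le d_{ij}}a_{ij\alpha}(x)\,\partial^\alpha\quad\text{for }(i,j)\in E,\tag{1}$$
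with $T_{ij}=0$ off $E$. We write $a_e$ for the individual coefficients. Giving them constant values $c$ yields the *frozen* polynomial matrix $L^c(\xi)$.

For $S\subseteq R$, let $L_S$ consist of the rows in $S$, and let $\Gamma(S)$ be the set of neighbours of $S$ in $G$. After ordering the columns,
$$L_S=[\,H_S\ \ L'_S\,],$$
where $L'_S$ has the columns $\Gamma(S)$ and $H_S$ is a submatrix of $L_0$. Define
$$\rho(S)=|\Gamma(S)|+\operatorname{rank}H_S-|S|,$$
with the rank taken over $\mathbb C(\xi)$. A nonempty set $S$ is *tight* if $\rho(S)\le0$. When $L_0=0$, this says that the equations in $S$ involve at most $|S|$ variables.

**Lemma 2.** *Let $\xi_0\in\mathbb C^n$ be a point where no submatrix of $L_0$ loses rank, and let $S\ne\emptyset$. Consider the complex matrices $t$ supported on $E$ for which $L_0(\xi_0)+t$ has a left null vector with support exactly $S$. They form a set of codimension at least $\rho(S)+1$.*

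**Proof.** The null vector annihilates $H_S(\xi_0)$, so up to scale it has $|S|-\operatorname{rank}H_S-1$ parameters. Once it is fixed, the columns in $\Gamma(S)$ impose $|\Gamma(S)|$ independent affine conditions on $t$. $\square$

### 2.3 Operator matrices with indeterminate coefficients

Put $\mathcal R_{-1}=\mathbb C$, except in Section 6, where $\mathcal R_{-1}=\mathbb C[s]$. Let $\mathcal R_r$ be the polynomial ring over $\mathcal R_{-1}$ in the *jet variables* $a_e^{(\gamma)}$, $|\gamma|\le r$. Let $\mathcal R=\bigcup_r\mathcal R_r$, with fraction field $K$. The derivation $D_l$ kills $\mathcal R_{-1}$ and raises the $l$-th index of $\gamma$ by one.

The operator rings $\mathcal R[\partial]$ and $K[\partial]$ are defined by $\partial_lf=f\partial_l+D_lf$. Coefficients can be written uniquely on the left or on the right. The symbol $\sigma_d(Q)(\xi)$ of an operator $Q$ of order at most $d$ is the same in both forms.

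The ring $K[\partial]$ is an Ore domain. Order and principal symbol extend multiplicatively to its skew field of fractions $K(\partial)$, where finitely many elements always have a common right denominator. A constant coefficient matrix has the same rank over $K(\partial)$ as over the subfield $\mathbb C(\partial)$.

Regard $L$ as a matrix over $\mathcal R[\partial]$, and form the right module
$$\mathcal N=\mathcal R[\partial]^p/L\,\mathcal R[\partial]^v .$$
The classes of the unit vectors form a row $\varphi=(\varphi_1,\dots,\varphi_p)$ with $\varphi L=0$. Define the ideal
$$\mathfrak a=\{f\in\mathcal R:\varphi f=0\}=\{f\in\mathcal R: LM=fI\text{ for some }M\text{ over }\mathcal R[\partial]\}.$$
For a prime $\mathfrak p$ of $\mathcal R$, the localization $\mathcal N_{\mathfrak p}$ is the cokernel of $L$ over $\mathcal R_{\mathfrak p}[\partial]$. It is nonzero exactly when $\mathfrak p\supseteq\mathfrak a$. In particular, $\mathfrak a\ne0$ if and only if $L$ has a right inverse over $K[\partial]$.

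### 2.4 Genericity of coefficients

A property of constants $c$ is *generic* if it holds outside a proper algebraic set. A property of smooth real functions $a$ on $X$ is *generic* if it holds on a residual set in the Whitney $C^\infty$ topology. Residual sets are dense in this topology.

**Proposition 3.** *Let $\mathcal R_{-1}=\mathbb C$.*

1. *If $\mathfrak a\neq0$, then for generic $a$, $L(a)$ is algebraically controllable on a dense open subset of $X$.*
2. *If $\mathfrak a=0$, then for generic $a$, $L(a)$ is algebraically controllable on no nonempty open set.*
3. *Suppose $\mathfrak a$ contains polynomials $f_1,\dots,f_k$ in the jet variables whose common zero set has codimension greater than $n$. Then $L(a)$ is algebraically controllable on $X$ for an open dense set of $a$. This statement also holds when $\mathcal R_{-1}=\mathbb C[s]$.*

**Proof.** Suppose $LM_l=f_lI$, and substitute smooth functions $a$. The real part of
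$$\sum_lM_l\,\frac{\bar f_l}{|f_1|^2+\dots+|f_k|^2}$$
is a right inverse wherever the denominator is nonzero. A nonzero jet polynomial is, for generic $a$, nonzero at every rational point of $X$. This proves Statement 1.

In Statement 3 the real common zeros form a closed set, which is a finite union of manifolds of codimension greater than $n$. By Thom's transversality theorem, the jets of an open dense set of $a$ avoid it.

For Statement 2, write $M=\sum_{|\alpha|\le k}\partial^\alpha m_\alpha$ and put all coefficients on the right. Then $LM=I$ is a finite *algebraic* linear system for the $m_\alpha$, with coefficients in $\mathcal R$. It is inconsistent over $K$, so an $\mathcal R$-linear combination of its equations reads $0=g_k$ with $g_k\neq0$. For generic $a$, all the $g_k$ are nonzero at all rational points. $\square$

Call a prime of $\mathcal R$ *critical* if it is finitely generated and minimal over $\mathfrak a$. Its *codimension* is that of its zero set in any $\operatorname{Spec}\mathcal R_r$ where its generators are defined.

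**Lemma 4.** *If every critical prime has codimension at least $h$, then the zero set of $\mathfrak a\cap\mathcal R_r$ has codimension at least $h$ for large $r$.*

**Proof.** Call this zero set $\Sigma_r$. Since $\Sigma_{r+1}$ lies in the preimage of $\Sigma_r$, the codimensions do not decrease. Suppose they equal $h'<h$ for all large $r$. Every component of $\Sigma_{r+1}$ of codimension $h'$ is then the preimage of such a component of $\Sigma_r$. There are finitely many, so one persists for all large $r$. Its ideal generates a prime $\mathfrak p$ such that $\mathfrak p\cap\mathcal R_r$ is minimal over $\mathfrak a\cap\mathcal R_r$ for all large $r$. Thus $\mathfrak p$ is critical of codimension $h'$, a contradiction. $\square$

## 3 Operator matrices: generic properties

The first lemma turns a relation among the columns of a matrix into a vanishing statement for its left null vectors. It has no analogue for constant parameters.

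**Lemma 5.** *Let $J=J_0+F_1aF_2$ be a matrix over $K[\partial]$. Here $a$ is one of the $a_e$, and $J_0,F_1,F_2$ do not involve $a$ or its derivatives. Let $\psi$ be a row of elements of a right $K[\partial]$-module and $Z$ a column over $K[\partial]$, with*
$$\psi J=0,\qquad JZ=0 .$$
*Write $F_2Z=\sum_\alpha z_\alpha\partial^\alpha$ with columns $z_\alpha$ over $K$. Then $\psi F_1z_\alpha=0$ for every $\alpha$.*

**Proof.** Adjoin a new differential indeterminate $b$. Let $\delta$ be the derivation that sends $a^{(\gamma)}$ to $b^{(\gamma)}$ and kills $\mathcal R_{-1}$ and the other jet variables. It commutes with the $D_l$, so it acts as a derivation on operators. Applied to $JZ=0$, it gives
$$\sum_\alpha F_1z_\alpha\,b\,\partial^\alpha+J\,\delta Z=0 .$$
The operators that are linear and homogeneous in the $b^{(\gamma)}$ form a free left $K[\partial]$-module with basis $\{b^{(\gamma)}\}$. In this basis,
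$$b\,\partial^\alpha=\sum_{\gamma\le\alpha}(-1)^{|\gamma|}\binom\alpha\gamma\partial^{\alpha-\gamma}b^{(\gamma)}.$$
Take the coefficient of $b^{(\gamma)}$ and multiply on the left by $\psi$. The term containing $J$ disappears, and
$$\sum_{\alpha\ge\gamma}\binom\alpha\gamma\,\psi F_1z_\alpha\,\partial^{\alpha-\gamma}=0 .$$
Descending induction on $|\gamma|$ gives $\psi F_1z_\gamma=0$. $\square$

The second lemma assigns leading terms to the elements of $\mathcal N_{\mathfrak p}$. Operators act on these terms through their symbols, evaluated at a generic covector.

**Lemma 6.** *Let $\mathfrak p$ be a critical prime that is not generated by elements of $\mathcal R_{-1}$. Let $\mathfrak m$ and $\kappa$ be the maximal ideal and residue field of $\mathcal R_{\mathfrak p}$, and put*
$$\mathcal N^k=\{\nu\in\mathcal N_{\mathfrak p}:\nu\,\mathfrak m^{k+1}=0\}.$$
*Every nonzero $\varphi_i\in\mathcal N_{\mathfrak p}$ lies in some $\mathcal N^k$; let $k_i$ be the least such $k$. There are $\theta\in\kappa^n$ and $\mathcal R_{\mathfrak p}$-linear maps $\ell_k:\mathcal N^k\to\kappa$, vanishing on $\mathcal N^{k-1}$, with the following properties.*

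1. *$\theta_1,\dots,\theta_n$ are algebraically independent over the subfield generated by the image of $\mathcal R_0$.*
2. *$\ell_{k_i}(\varphi_i)\neq0$ whenever $\varphi_i\ne0$.*
3. *If $\nu\in\mathcal N^k$ and $Q$ has order at most $d$, then $\nu Q\in\mathcal N^{k+d}$ and $\ell_{k+d}(\nu Q)=\ell_k(\nu)\,\sigma_d(Q)(\theta)$.*

**Proof.** Since $\mathfrak p$ is finitely generated and minimal over $\mathfrak a$, a power of $\mathfrak m$ lies in $\mathfrak a\mathcal R_{\mathfrak p}$. This power kills $\varphi$.

Let $r\ge0$ be least such that $\mathfrak p$ is generated in $\mathcal R_r$, and choose finitely many generators of $\mathfrak p\cap\mathcal R_r$. Some generator has a partial derivative outside $\mathfrak p$ with respect to a jet variable of order $r$. Otherwise $\mathfrak p\cap\mathcal R_r$ would be stable under all these derivatives, and hence generated in $\mathcal R_{r-1}$.

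Let $f$ be a generic complex linear combination of the generators. Then $f$ also has such a partial derivative. Moreover $\varphi_if^{k_i}\neq0$ for every nonzero $\varphi_i$, because some monomial of degree $k_i$ in the generators does not kill $\varphi_i$.

Let $\theta_l$ be the residue of $D_lf$. Write $\kappa_r$ for the subfield of $\kappa$ generated by $\mathcal R_r$. The jet variables of order $r+1$ are algebraically independent over $\kappa_r$, and the $\theta_l$ are affine functions of them over $\kappa_r$. A relation with coefficients $\beta_l$ among their linear parts would give, for every $e$,
$$\Bigl(\sum_l\beta_l\xi_l\Bigr)\sum_{|\gamma|=r}\frac{\partial f}{\partial a_e^{(\gamma)}}\,\xi^\gamma=0\quad\text{in }\kappa_r[\xi].$$
The second factor is nonzero for some $e$, so $\beta=0$. This proves Statement 1.

The module $\mathcal N^0$ is a vector space over the infinite field $\kappa$. Choose a linear form $\ell$ on it that is nonzero on each of the vectors $\varphi_if^{k_i}$ above. Put $\ell_k(\nu)=\ell(\nu f^k)/k!$. Statement 2 follows.

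For $\nu\in\mathcal N^k$ and $g\in\mathfrak m^{k+2}$ we have $\nu\partial_lg=\nu g\partial_l+\nu D_lg=0$. Hence $\nu\partial_l\in\mathcal N^{k+1}$. Similarly
$$\nu\partial_lf^{k+1}=(k+1)\,\nu f^kD_lf,$$
so $\ell_{k+1}(\nu\partial_l)=\ell_k(\nu)\theta_l$. Iteration and linearity give Statement 3. $\square$

The third lemma shows that, on a tight set, an inverse of the frozen system survives when the coefficients vary.

**Lemma 7.** *Let $S$ be tight, and suppose $L_S^c$ is zero-free for generic $c$. Then $L_S$ has a right inverse over $K[\partial]$. If all weights are positive, it has one over $\mathcal R[\partial]$.*

**Proof.** Write $L_S=[\,H\ \ L'\,]$ and $m=|\Gamma(S)|$. Fix $c$ with $L_S^c$ zero-free. Then $\rho(S)=0$, so the cokernel of $H$ over $\mathbb C[\xi]$ has rank $m$. The $m$ columns of $L'^c$ generate it and are therefore a basis. Taking coordinates in this basis gives polynomial matrices $Y,W$ with
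$$YH=0,\qquad YL'^c=I,\qquad I-L'^cY=HW.$$
It suffices to invert $YL'$. Indeed, if $Z$ is its inverse, then $Y(I-L'ZY)=0$, and so
$$I=L'ZY+HW(I-L'ZY).$$

Index the coefficients in the rows $S$ by $e=(i,j,\alpha)$, and let $b=\operatorname{diag}(a_e-c_e)$. Then $YL'=I+UbV$. Here column $e$ of $U$ is column $i$ of $Y$, and row $e$ of $V$ is $\partial^\alpha$ times the $j$-th unit row. This matrix is invertible if and only if $I+b\Lambda$ is, where
$$\Lambda=VU,\qquad \Lambda_{ee'}(\xi)=\xi^\alpha\,Y_{ji'}(\xi)\quad\text{for }e'=(i',j',\alpha').\tag{2}$$
For generic constant $b$, the polynomial $\det(I+b\Lambda(\xi))$ has no zero, by hypothesis. It is therefore independent of $\xi$ for every $b$. Expanding in $b$ shows that all principal minors of $\Lambda$ are constant.

Draw an arc $e\to e'$ when $\Lambda_{ee'}\ne0$. We claim that every entry on a directed cycle is constant. Otherwise take a shortest cycle containing a nonconstant entry, say $e_1\to\dots\to e_k\to e_1$ with that entry last. There is no arc $e_l\to e_{l'}$ with $l'>l+1$, so this is the only cycle through all $k$ vertices. All shorter cycles have constant entries. The principal minor on these vertices is thus a constant plus or minus the nonconstant product along the cycle, a contradiction.

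Order the indices by strongly connected components. Then $I+b\Lambda$ is block triangular. Its diagonal blocks are matrices over $\mathcal R$ whose determinants equal $1$ at $b=0$. Hence it is invertible over $K[\partial]$.

Now suppose all weights are positive and an arc $e\to e'$ lies on a cycle. Choose $e^*=(i,j,\alpha^*)$ on the same edge as $e$, with $\alpha^*\ne\alpha$. By (2), $e^*$ has the same predecessors and successors as $e$, so $e^*\to e'$ also lies on a cycle. Both $\xi^\alpha Y_{ji'}$ and $\xi^{\alpha^*}Y_{ji'}$ are then nonzero constants, which is impossible. Thus there are no cycles, $b\Lambda$ is nilpotent, and $I+b\Lambda$ is invertible over $\mathcal R[\partial]$. $\square$

## 4 Structural controllability

We can now state the main result. Sets of equations that are not tight impose no condition, even when their frozen matrices lose rank.

**Theorem 8.** *Consider a structure (1) in $n\ge1$ independent variables, and the following property.*

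> P: *For every tight set $S$, the frozen matrix $L_S^c$ is zero-free for generic $c$.*

1. *If P fails, then for generic $a$, $L(a)$ is algebraically controllable on no nonempty open subset of $X$.*
2. *If P holds, then for generic $a$, $L(a)$ is algebraically controllable on a dense open subset of $X$.*
3. *If P holds and all weights are positive, then for an open dense set of $a$, $L(a)$ is algebraically controllable on all of $X$.*

Entries of order zero are allowed in Statement 3 as long as they are constants, since they then belong to $L_0$.

**Proof.** **(Necessity:)** By Proposition 3, Statement 1 follows if we show that a right inverse of $L$ over $K[\partial]$ forces P.

Given such an inverse, every $L_S$ has one. The rank of $L_S$ over $K(\partial)$ is at most $|S|+\rho(S)$, so $\rho(S)\ge0$ for all $S$. By Lemma 2, $L^c$ has full row rank over $\mathbb C(\xi)$ for generic $c$. Fix such a $c$ and a tight set $S$.

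Write $L_S=[\,H\ \ L'\,]$, and let $\mathcal M$ be the cokernel of $H$ over $\mathbb C[\xi]$. Since $\rho(S)=0$, the columns of $L'^c$ are independent in $\mathcal M$ over $\mathbb C[\xi]$. With coefficients written on the right, the cokernel of $H$ over $K[\partial]$ is $\mathcal M\otimes_{\mathbb C}K$.

Let $k$ bound the order of the right inverse. Consider the $K$-linear map
$$(Z,z)\longmapsto L'Z-z\ \in\ \mathcal M\otimes_{\mathbb C}K,$$
where $Z$ is a column of operators of order at most $k$ and $z\in K^S$. Every $z$ occurs in its kernel, so the kernel has dimension at least $|S|$.

The map is given by a finite matrix over $\mathcal R$. Its kernel therefore still has dimension at least $|S|$ when $a$ is specialized to the constant $c$. After this specialization, $z=0$ forces $Z=0$, by the independence noted above. Hence every $z\in\mathbb C^S$ occurs in the specialized kernel. So $L_S^c$ has a polynomial right inverse and is zero-free.

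**(Sufficiency on a dense open set:)** Assume P, and suppose $\mathfrak a=0$. Let $S\neq\emptyset$ be the set of $i$ with $\varphi_i\neq0$ in the cokernel of $L$ over $K[\partial]$. Then $\varphi_SL_S=0$, so $S$ is not tight, by Lemma 7.

Take $\operatorname{rank}H_S$ independent columns of $H_S$, together with the columns in $\Gamma(S)$. These are more than $|S|$ vectors in $K(\partial)^S$, so they are dependent. After clearing denominators we obtain $L_SZ=0$ over $K[\partial]$, with $Z_j\ne0$ for some $j\in\Gamma(S)$.

Choose $i\in S$ with $(i,j)\in E$. Apply Lemma 5 to $J=L_S$ and $a=a_{ij0}$, with $F_1$ the $i$-th unit column and $F_2$ the $j$-th unit row. It shows that every coefficient of $Z_j$ kills $\varphi_i$. One of them is a nonzero element of the field $K$, so $\varphi_i=0$, a contradiction. Hence $\mathfrak a\neq0$, and Statement 2 follows.

**(Sufficiency on the whole domain:)** Assume also that all weights are positive. We show that every critical prime $\mathfrak p$ has codimension at least $2n$. Since $2n>n$, Lemma 4 and Proposition 3 then give Statement 3.

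As $\mathfrak a\neq0$, we have $\mathfrak p\neq0$, and Lemma 6 applies. Let $S$ be the set of $i$ with $\varphi_i\ne0$ in $\mathcal N_{\mathfrak p}$. It is nonempty, and it is not tight by the second part of Lemma 7. Thus
$$d:=|S|-\operatorname{rank}H_S\le|\Gamma(S)|-1.$$
The $\mathbb C[\partial]$-module $\Phi=\sum_i\varphi_i\,\mathbb C[\partial]$ has rank at most $d$, because $\varphi_SH_S=0$.

Let $W\subseteq\kappa$ be the $\mathbb C(\theta)$-span of all $\ell_k(\nu)$ with $k\ge0$ and $\nu\in\Phi\cap\mathcal N^k$. We claim that $\dim W\le d$. Any $d+1$ elements $\nu_l\in\Phi\cap\mathcal N^{h_l}$ satisfy a nontrivial relation $\sum_l\nu_lg_l(\partial)=0$ with constant coefficients. Apply $\ell_h$ with $h=\max_l(h_l+\deg g_l)$. This gives a linear relation among the $\ell_{h_l}(\nu_l)$. It is nontrivial because $\theta$ is algebraically independent over $\mathbb C$. The claim follows.

For $j\in\Gamma(S)$, let $m_j$ be the maximum of $k_i+d_{ij}$ over the neighbours $i\in S$ of $j$. Let $S_j\ne\emptyset$ be the set where it is attained. Column $j$ of $\varphi L=0$ shows that $(\varphi L_0)_j\in\Phi\cap\mathcal N^{m_j}$. Applying $\ell_{m_j}$ to that column gives
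$$z_j+\sum_{i\in S_j}y_i\,\sigma_{ij}(\theta)=0.\tag{3}$$
Here $\sigma_{ij}=\sigma_{d_{ij}}(T_{ij})$, $z_j\in W$, and $y_i=\ell_{k_i}(\varphi_i)\in W\setminus\{0\}$.

The ratios of elements of $W$ generate a field of transcendence degree at most $d-1$ over $\mathbb C(\theta)$. Over this field, (3) expresses one symbol value in each column of $\Gamma(S)$ through the others in that column. Therefore
$$\operatorname{trdeg}_{\mathbb C(\theta)}\bigl(\sigma_{ij}(\theta):(i,j)\in E\bigr)\le d-1+|E|-|\Gamma(S)|\le|E|-2.\tag{4}$$

Let $\kappa'\subseteq\kappa$ be generated by the residues of the leading coefficients $a_{ij\alpha}$, $|\alpha|=d_{ij}$. Let $N$ be the number of these coefficients. Since $\theta$ is algebraically independent over $\kappa'$, inequality (4) holds for any vector of indeterminates in place of $\theta$.

Take $n$ independent such vectors $\theta^1,\dots,\theta^n$, and put $\Theta=\mathbb C(\theta^1,\dots,\theta^n)$. By (4), the $n|E|$ values $\sigma_{ij}(\theta^l)$ have transcendence degree at most $n|E|-2n$ over $\Theta$.

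As linear forms in the $N$ leading coefficients, these values are linearly independent over $\Theta$. To see this, specialize $\theta^l$ to the $l$-th unit vector. The forms become the coefficients of $\partial_l^{d_{ij}}$ in $T_{ij}$, and these are distinct coordinates because $d_{ij}\ge1$.

Completing the forms to a basis, we find that the $N$ residues have transcendence degree at most $N-2n$ over $\Theta$. The same bound holds over $\mathbb C$, since the $\theta^l$ are independent over $\kappa'$. So $\mathfrak p$ has codimension at least $2n$. $\square$

The positivity assumption in Statement 3 cannot be dropped, even if every equation contains a derivative.

**Example 9.** Let $n=4$, and consider
$$a_iw_i+Q_iw_0=f_i,\qquad i=1,\dots,4,$$
with generic functions $a_i$ and generic first order operators $Q_i$. No set is tight, so P holds. For a nonempty open set of coefficients, the $a_i$ have a common zero where their differentials are independent. At this point the 1-jets of the $f_i$ along the hypersurfaces $a_i=0$ comprise 16 numbers. They are linear functions of the 2-jet of $w_0$, which comprises 15. So there is no right inverse near the point. $\square$

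## 5 A graph test and its efficiency

When the known part contains no derivatives, P reduces to a question about ordinary differential equations.

**Corollary 10.** *If $L_0$ is a constant matrix, then P does not depend on $n$. It holds if and only if the frozen matrix with the same $L_0$, graph and weights, but with $n=1$, is generically zero-free.*

**Proof.** Let $S$ be tight, and let the rows of $Y$ be a basis of the left kernel of the constant matrix $H_S$. Then $L_S^c$ is zero-free if and only if $YL_S'^c$ is square and its determinant has no zero. This determinant is a polynomial in the entries of $T$. It has no zero for generic $c$ exactly when this polynomial is nonzero and involves no entry of positive weight. That condition does not mention $n$.

Now let $n=1$. If $L^c$ is zero-free, so is each $L_S^c$. Conversely, assume P. For generic $c$, the support of any left null vector of any $L^c(\lambda)$ is not tight. By Lemma 2, such a vector exists only if $T(\lambda)$ lies in a fixed set of codimension at least two. For each $\lambda$ the linear map $c\mapsto T(\lambda)$ is onto. Letting $\lambda$ vary, we see that the exceptional $c$ have codimension at least one. $\square$

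As in [3], an edge is *redundant* if it lies in no $R$-saturating matching, and $G_{nr}$ is obtained by deleting the redundant edges. A component is *square* if it has equally many rows and columns.

**Theorem 11.** *Let $L_0=0$. For every $n\ge1$ the following are equivalent.*

1. *$G$ has an $R$-saturating matching, and all edges in square components of $G_{nr}$ have weight zero.*
2. *For generic $a$, $L(a)$ is algebraically controllable on a dense open subset of $X$.*
3. *If the entries of weight zero are generic real constants, then $L(a)$ is algebraically controllable on all of $X$ for an open dense set of the remaining coefficients.*

*If $G$ has an $R$-saturating matching and Statement 1 fails, then the system module $K[\partial]^{1\times v}/K[\partial]^{1\times p}L$ has nonzero torsion.*

Absence of torsion is the usual algebraic definition of controllability for PDE [24]. For these graphs it therefore leads to the same criterion. For the complete bipartite graph with $v>p$ and equal positive weights, Statement 3 is Gromov's theorem on $X$.

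**Proof.** By Hall's theorem, P fails if there is no $R$-saturating matching. Suppose there is one. Then $\rho(S)=|\Gamma(S)|-|S|$ is nonnegative and submodular, so the union $S^*$ of all tight sets satisfies $\rho(S^*)=0$.

Every $R$-saturating matching matches $S^*$ onto $\Gamma(S^*)$. In the graph on the remaining rows and columns, every nonempty set of rows has more neighbours than elements. By Hall's theorem none of its edges is redundant, and none of its components is square. Thus the square components of $G_{nr}$ consist of the edges of the perfect matchings between $S^*$ and $\Gamma(S^*)$.

Property P says that the generic frozen determinant on $S^*\times\Gamma(S^*)$ is a nonzero constant. This holds exactly when all those edges have weight zero. So Statement 1 is equivalent to P, and by Theorem 8 to Statement 2.

Being zero-free is a constructible condition on $c$. Whether it holds generically is therefore unchanged if the entries of weight zero are first fixed at generic values. By Corollary 10, moving these values into $L_0$ does not change P. The remaining weights are positive, so Theorem 8 gives the equivalence with Statement 3.

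For the last assertion, consider the two diagonal blocks of $L$ determined by $S^*$ and $\Gamma(S^*)$. Each has independent rows over $K[\partial]$. Indeed, a relation of given order solves a homogeneous linear system over $\mathcal R$, so one would also exist after specializing to the $0/1$ matrix of a matching.

The square block is not invertible over $K[\partial]$, by the necessity part of Theorem 8. It therefore presents a nonzero torsion module. This module embeds in the system module because the rows of the other block are independent. $\square$

The test needs one maximum matching [16], followed by the Dulmage–Mendelsohn decomposition [10, 21]. It takes $O(|E|\sqrt{p+v}+p+v)$ steps, independently of $n$.

## 6 State space systems

In an evolution equation the coefficients often do not depend on time, and one coefficient may occur in several entries. Neither situation is covered by Theorem 8. We now allow both, for perturbations of lower order.

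Write $s$ for $\partial/\partial t$, and consider
$$\mathcal Pz=B(s,\partial)u,\qquad \mathcal Pz=P(s,\partial)z-\sum_{e=1}^qA_e(s,\partial)\bigl(a_e(x)z\bigr).\tag{5}$$
Here $P,A_e,B$ are real polynomial matrices with $p$ rows, and $P,A_e$ are square. We assume that there are integers $\mu_i\ge1$ such that:

- in the variables $\xi$, row $i$ of $P$ has degree at most $\mu_i$, and row $i$ of each $A_e$ has degree less than $\mu_i$;
- the matrix $P^0(\xi)$ formed by the terms of degree $\mu_i$ in row $i$ of $P$ does not involve $s$, and $\det P^0\not\equiv0$.

Coupled heat and wave equations have this form. By Cramer's rule, $P^{-1}$ and $Q_e=P^{-1}A_e$ have negative degree in $\xi$, also after $s$ is given a complex value.

Put $L=[\,\mathcal P\ \ {-B}\,]$. In this section right inverses may contain $\partial/\partial t$, but their coefficients are required to depend on $x$ only.

For $\lambda\in\mathbb C$, let $V(\lambda)\subseteq\mathbb C^p$ be the smallest subspace that contains the columns of all $(P^{-1}B)(\lambda,\xi)$ and is invariant under all $Q_e(\lambda,\xi)$. Here $\xi$ ranges over the points with $\det P(\lambda,\xi)\ne0$.

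**Theorem 12.** *Under these assumptions the following are equivalent.*

1. *For some $a$, $L(a)$ is algebraically controllable on some nonempty open set.*
2. *$V(\lambda)=\mathbb C^p$ for every $\lambda$, and $[\,P\ B\ A_1\cdots A_q\,]$ is zero-free as a matrix in $(s,\xi)$.*
3. *For an open dense set of $a$, $L(a)$ is algebraically controllable on all of $X$.*

In the classical theory of linear parametrizations [4] the matrices $A_e$ have rank one. No such restriction is needed here.

**Proof.** Statement 3 implies Statement 1.

**(1 implies 2:)** Substitute $s=\lambda$ in $LM=I$. Suppose a row $y\ne0$ annihilates $[\,P\ B\ A_1\cdots A_q\,](\lambda,\xi)$. Integration by parts gives $\int e^{-\xi\cdot x}yLw\,dx=0$ for all compactly supported $w$. Taking $w=Mg$ gives $\int e^{-\xi\cdot x}yg\,dx=0$ for all test functions $g$, which is false.

Suppose next that $V(\lambda)\ne\mathbb C^p$. Let $\pi$ be a projection with kernel $V(\lambda)$, and put $\Delta_P=\det P$ and $Z=\Delta_P\,\pi P^{-1}$. Then $Z$ is a nonzero polynomial matrix with $ZB=0$ and $ZA_e=ZA_e\pi$. If $M_1$ denotes the first $p$ rows of $M$, then
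$$Z=ZLM=\Bigl(\Delta_PI-\sum_eZA_ea_e\Bigr)\pi M_1 .$$
Both $Z$ and the $ZA_e$ have order less than $\deg\Delta_P$. The right side is therefore zero or has order at least $\deg\Delta_P$, a contradiction.

**(2 implies 3:)** Take $\mathcal R_{-1}=\mathbb C[s]$. We show that there is no critical prime. By Lemma 4, the zero set of some $\mathfrak a\cap\mathcal R_r$ then has codimension at least $n+2$. Eliminating $s$ lowers the codimension by at most one, and Statement 3 of Proposition 3 applies.

Let $\mathfrak p$ be critical.

**Case 1:** $\mathfrak p$ is not generated in $\mathbb C[s]$. Use Lemma 6, and let $h=\max(k_i+\mu_i)$ over the nonzero $\varphi_i$. Put $y_i=\ell_{k_i}(\varphi_i)$ where the maximum is attained, and $y_i=0$ elsewhere. Applying $\ell_h$ to $\varphi\mathcal P=0$ gives $yP^0(\theta)=0$. But $y\neq0$ and $\det P^0(\theta)\ne0$.

**Case 2:** $\mathfrak p=0$ or $\mathfrak p=(s-\lambda)$. In the first case put $F=\mathbb C(s)$. In the second put $F=\mathbb C$ and substitute $s=\lambda$. Let $K$ now denote the field generated over $F$ by the jet variables.

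The cokernel of $L$ over $K[\partial]$ is nonzero. For $\mathfrak p=(s-\lambda)$, this holds because $s-\lambda$ is central and a power of it kills $\mathcal N_{\mathfrak p}\ne0$. In this cokernel define
$$V_K=\{z\in K^p:\varphi A_ez=0\text{ for all }e\},\qquad V=V_K\cap F^p .$$
The first is a $K$-subspace. Let $\pi$ be a projection over $F$ with kernel $V$. We claim that
$$\pi Q_e(I-\pi)=0\ \text{ for all }e,\qquad \pi P^{-1}B=0.\tag{6}$$

Suppose not. If the first identity fails, choose a column $g$ of one of the $A_e(I-\pi)$ for which $\pi P^{-1}g$ has the largest order. Otherwise choose a column $g$ of $B$ with $\pi P^{-1}g\ne0$. In both cases $\varphi g=0$.

Since the $Q_e$ have negative order, $\mathcal P=P(I-\sum_eQ_ea_e)$ is invertible over $K(\partial)$. The column $\eta=\mathcal P^{-1}g$ has the same order as $P^{-1}g$, and
$$\pi\eta=\pi P^{-1}g+\sum_e\pi Q_e(I-\pi)\,a_e\eta+\sum_e\pi Q_e\,a_e\,\pi\eta .$$
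For the first choice of $g$, $\eta$ has negative order, so the middle sum has lower order than $\pi P^{-1}g$. For the second choice the middle sum vanishes. It follows that $\pi\eta\neq0$, and the last sum has lower order than $\pi\eta$. Hence $\pi\eta$ and $\pi P^{-1}g$ have the same principal symbol $\sigma$. It is a nonzero vector in $F(\xi)^p$ with $\pi\sigma=\sigma$.

Write $\eta=Z_1Z_0^{-1}$, with $Z_1$ a column and $Z_0$ a nonzero scalar over $K[\partial]$. Then $\mathcal PZ_1-gZ_0=0$. Apply Lemma 5 to $J=[\,\mathcal P\ \ {-g}\,]$ and each $a_e$, with $F_1=-A_e$ and $F_2=[\,I\ \ 0\,]$. It shows that all left coefficients of $Z_1$ lie in $V_K$.

Every row over $K$ that annihilates $V_K$ therefore annihilates $\eta$. It also annihilates $I-\pi$, hence $\pi\eta$, and hence $\sigma$. Evaluating $\sigma$ at a suitable point of $F^n$ gives a nonzero vector in $V\cap\operatorname{im}\pi=0$. This contradiction proves (6).

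By (6), $V$ contains the columns of all products
$$Q_{e_1}(\xi^1)\cdots Q_{e_k}(\xi^k)\,(P^{-1}B)(\xi^0)$$
at complex points $\xi^l$ where they are defined. By Statement 2, finitely many of these columns have rank $p$ at any given $s=\lambda$, and so also over $\mathbb C(s)$. Thus $V=F^p$, and $\varphi A_e=0$ for all $e$. Then $\varphi$ annihilates $[\,P\ B\ A_1\cdots A_q\,]$, which has a polynomial right inverse. So $\varphi=0$, a contradiction. $\square$

## 7 Special models

### 7.1 Networks of heat equations

Let $\Omega\subset\mathbb R^n$ be a bounded connected smooth domain, and let $\omega\subseteq\Omega$ be open and nonempty. Consider
$$\partial_tz-D\Delta z=\Bigl(A_0+\sum_ea_e(x)A_e\Bigr)z+\mathbf 1_\omega Bu,\qquad z|_{\partial\Omega}=0.\tag{7}$$
Here $D$ is a positive diagonal matrix, and $A_0,A_e,B$ are constant real matrices. The system is *null controllable* in time $\tau$ if every $L^2$ initial state can be steered to zero at time $\tau$ by an $L^2$ control.

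**Corollary 13.** *Consider either of the following settings, with the stated condition.*

1. *$D$ is arbitrary and $A_0=0$. The $A_e$ are the matrix units $E_{ij}$ for the arcs $j\to i$ of a directed graph, and the columns of $B$ are the unit vectors of its input vertices. Condition: every vertex is reachable from an input vertex.*
2. *$D=I$, and $A_0,A_e,B$ are arbitrary. Condition: no proper subspace of $\mathbb R^p$ contains $\operatorname{im}B$ and is invariant under $A_0$ and all $A_e$.*

*If the condition holds, then for an open dense set of $a\in C^\infty(\overline\Omega)^q$, system (7) is null controllable for every $\omega$ and every $\tau>0$. If it fails, (7) is not null controllable for any $a,\omega,\tau$.*

**Proof.** **(Only if part:)** If the condition fails, some proper subspace contains $\operatorname{im}B$ and is invariant under $D$, $A_0$ and the $A_e$. In Setting 1 it is spanned by the reachable vertices. Modulo this subspace the state follows an uncontrolled analytic semigroup, which is injective.

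**(If part:)** We check Statement 2 of Theorem 12 for $P=sI-(\xi\cdot\xi)D-A_0$.

In Setting 1, $P$ is diagonal, so $V(\lambda)$ contains the unit vector of every reachable vertex. Every unit vector is also a column of $B$ or of some $A_e$.

In Setting 2, $\zeta=\lambda-\xi\cdot\xi$ takes all complex values. Expanding $(\zeta I-A_0)^{-1}$ at infinity shows that $V(\lambda)$ contains the columns of all $A_0^kB$ and is invariant under all $A_0^kA_e$. It thus contains every word in $A_0,A_e$ applied to $B$, and equals $\mathbb C^p$. A left null vector of $[\,P\ B\ A_1\cdots A_q\,]$ is a left eigenvector of $A_0$. It would annihilate all these words applied to $B$, so none exists.

By the proof of Theorem 12, $L(a)$ has a right inverse $M$ on $\Omega$ whenever the jets of $a$ avoid a fixed algebraic set of codimension greater than $n$. Avoiding it over $\overline\Omega$ is an open dense condition.

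We finish by the fictitious control method [5, 11]. With a control in every equation, (7) is null controllable from any nonempty open set in any time [13, 2]. So, for a given initial state, there is a trajectory $z_1$ with $z_1(\tau)=0$ such that $\mathcal Pz_1$ has compact support in $(0,\tau)\times\omega$. Off this support, $z_1$ is smooth in $(0,\tau)\times\Omega$ by interior regularity.

Choose $\chi\in C_c^\infty((0,\tau)\times\omega)$ equal to $1$ near that support. Then $g=\mathcal P((1-\chi)z_1)$ is smooth and compactly supported in $(0,\tau)\times\omega$. So is $(z_2,u_2)=Mg$, and $\mathcal Pz_2-Bu_2=g$. The pair
$$z=(1-\chi)z_1-z_2,\qquad u=-u_2$$
solves (7), with the same initial and final states as $z_1$. $\square$

**Example 14.** Let $D=I$, and let one controlled vertex feed $p-1\ge2$ others:
$$\partial_tz_i-\Delta z_i=a_iz_1,\qquad i=2,\dots,p.$$
If the $a_i$ are nonzero constants, then $a_3z_2-a_2z_3$ solves the free heat equation, and the system is not null controllable. This is a dilation in Lin's sense. For generic functions $a_i(x)$, the same network is null controllable. $\square$

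### 7.2 Signal flow graphs

It was asked in [3] whether arbitrary interconnections of single input, single output blocks are structurally controllable and free of redundant edges. Write such an interconnection as
$$p_ky_k=q_ku_k,\qquad u_k=\sum_lg_{kl}y_l+\sum_lh_{kl}r_l .\tag{8}$$
The $p_k,q_k$ are independent generic operators, with $p_k$ of positive order. The $r_l$ are external inputs, and the gains $g_{kl},h_{kl}$ are arbitrary fixed real numbers. A signal *feeds* block $k$ if its gain in $u_k$ is nonzero.

**Corollary 15.** *System (8) has property P if and only if every block is reachable from an external input. In that case the bipartite graph of all nonzero entries of (8) has no redundant edge.*

By Theorem 8 and Corollary 10, this applies both to variable coefficients in any dimension and to the constant coefficient setting of [3]. For constant coefficients, compare Davison's work on connectability [7].

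**Proof.** Assume reachability. Let $S$ consist of the block equations indexed by $S_1$ and the junction equations indexed by $S_2$. Then $|\Gamma(S)|=2|S_1|$.

The columns $u_k$ with $k\in S_2\setminus S_1$ give $\operatorname{rank}H_S\ge|S_2\setminus S_1|$, so $\rho(S)\ge|S_1\setminus S_2|$. If $\emptyset\neq S_1\subseteq S_2$, some block in $S_1$ is fed from outside $S_1$, and this raises the rank bound by one. So every tight set has $S_1=\emptyset$. Its rows are constant and independent, and P holds.

The same count shows that any $S$ with $S_1\neq\emptyset$ involves more than $|S|$ variables. A nonempty set of junction equations does too, since it involves its own $u_k$ and a feeding signal. By Hall's theorem, every edge extends to a row-saturating matching.

Conversely, suppose some blocks are unreachable. Their block and junction equations form a tight square subsystem. Its frozen determinant is $\pm\prod p_k$ when all $q_k=0$, so it is generically nonconstant. Hence P fails. $\square$

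## 8 Conclusive remarks

For a known constant coefficient operator with independent generic entries added, algebraic controllability is decided by the tight sets of equations. Without a known part, the weighted graph test for ordinary differential equations remains correct in every dimension.

Three questions are left open. First, when entries of order zero vary, Theorem 8 gives an inverse only on a dense open set. Example 9 suggests that a global criterion in that case must count jets as well as neighbours. Second, repeated coefficients are treated only below a fixed principal part. Third, Lemma 4 gives no bound on the order of the global inverse. Such a bound would quantify the derivatives lost when controls are removed.
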